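\documentclass[fleqn,11pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}
\biboptions{sort&compress}

\newtheorem{lem}{Lemma}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fr}{\operatorname{fr}}

\begin{document}
\begin{frontmatter}
\title{Almost-Everywhere Convergence of Swarm-Based Inertial Algorithms to Local Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the swarm-based inertial algorithms of Gu and Wang, in which mass flows to the agent with the lowest objective value. The known results give energy dissipation, and linear stability of those equilibria whose agents occupy nondegenerate minima of distinct heights. We prove a global result that allows equal heights. For a coercive Morse objective with Hessian bounded above, almost every step size and friction in an explicit range, and almost every initial state, every agent converges geometrically to a local minimizer. The update rule is unchanged and no noise is added. The leader may change infinitely often and the masses need not converge, so the usual stable manifold argument is replaced by a count of the possible sequences of leaders. We also characterize nonlinear stability, for the algorithms and the underlying differential equation, assuming only that the critical points are isolated.
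\end{abstract}
\end{frontmatter}

\section{Introduction}

Swarm methods approach a nonconvex minimization problem by moving several agents through the landscape and letting them exchange information. The exchange is meant to improve the chance of finding a deep minimum. It also makes the motion of each agent depend, often discontinuously, on the ranking of the others. As a result, even the basic guarantee that the agents end at local minimizers, and not at saddle points, requires a new analysis.

In the swarm-based gradient descent method of Lu, Tadmor and Zengino\u{g}lu \cite{LTZ} and its random-descent variant \cite{TZ}, the agents communicate by passing mass to the current best agent. The analysis of these methods shows that the gradient vanishes in the limit along the best positions, with rates under a \L ojasiewicz inequality. A version with Brownian noise is analyzed through its mean-field limit in \cite{DGLT}.

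For a single inertial agent \cite{Polyak}, much more is known. Goudou and Munier \cite{GM} proved that the heavy-ball flow of a coercive Morse function generically converges to a local minimizer. Stable manifold arguments give avoidance of strict saddles for many first-order methods \cite{Lee}, including the discrete heavy-ball method \cite{OW,Sun} and methods with prescribed varying momentum \cite{DGB}. The closest general results are due to Mu\c{s}at and Boumal. Their non-autonomous theorem \cite{MB2} treats a sequence of maps that is fixed in advance and whose linearizations share an invariant splitting. Their line-search theorem \cite{MB1} allows a discontinuous, state-dependent choice of map, with the line search modified so that this choice eventually becomes constant.

Gu and Wang \cite{GW} combined inertia with mass transfer in the swarm-based inertial (SBI) system
\begin{equation}\label{eq:flow}
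\left\lbrace
\begin{aligned}
\dot x_i&=v_i,\\
\dot v_i&=-\Big(R+\frac{\dot m_i}{2(m_i+\epsilon)}\Big)v_i-\frac{w_i}{m_i+\epsilon}\nabla F(x_i),\\
\dot m_i&=-\phi_i(x)m_i+\alpha_i\sum_{j=1}^N\phi_j(x)m_j,\qquad i=1,\dots,N.
\end{aligned}\right.
\end{equation}
Here $x_i\in\mathbb R^d$, the parameters $R,\epsilon,w_i,p$ are positive, the vector $\alpha$ selects the agent with the smallest value of $F$, and
\[
\phi_i(x)=\left(\frac{F(x_i)-\min_jF(x_j)+\epsilon}{\max_jF(x_j)-\min_jF(x_j)+\epsilon}\right)^p\in(0,1].
\]
Their Theorem 3.1 concerns equilibria with nondegenerate Hessians and pairwise distinct values $F(x_i^\star)$. Such an equilibrium is linearly stable exactly when each $x_i^\star$ is a local minimizer. Their Theorems 3.2 and 3.3 give energy inequalities for two discretizations, SBI-IMEX and SBI-SIMEX. These results do not identify the limit of an orbit. Moreover, the hypothesis of distinct values fails whenever two agents find the same minimizer.

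We prove that both schemes converge to local minimizers from almost every initial state, with no hypothesis on the limiting values (Theorem \ref{thm:main}). The objective is a coercive $C^2$ Morse function with $\nabla^2F\le L$. The number of agents, the dimension, the weights and the stabilization parameter $\kappa\ge0$ are arbitrary. The step size and friction $(h,R)$ may be almost any pair with
\[
h<1,\qquad h\le 8R,\qquad hw_i(L-2\kappa)<2R\epsilon\quad(1\le i\le N).
\]
The last condition is, up to its endpoint, the exact threshold for energy dissipation. We also replace the linear stability criterion of \cite{GW} by a nonlinear one that allows equal values and degenerate Hessians (Theorem \ref{thm:stab}).

The difficulty comes from agents that share the lowest limiting value. They can exchange the lead forever, and each exchange moves an amount of mass that does not tend to zero. The iteration map is then selected by the orbit and never stabilizes, so the results of \cite{MB1,MB2} do not apply. Each fixed sequence of leaders gives only a null set of orbits converging to a saddle, but there are uncountably many such sequences. We show that few of them can occur. The quantity to be controlled is a form of Buzzi's multiplicity entropy \cite{Buzzi}, which can be positive even for piecewise affine contractions \cite{KR}. To bound it, we extend a Noetherian recurrence argument of Bell, Ghioca and Tucker \cite{BGT} to branching orbits, and then compare the poles of the agents' period matrices as functions of the friction. Agents that approach a saddle from below are handled by a separate monotone functional.

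In \S\ref{sec:method} we recall the schemes and their energy law. In \S\ref{sec:dyn} we prove convergence to critical points, characterize stability, and derive local estimates. The main theorem is proved in \S\ref{sec:ae}. An example with perpetual changes of leader is given in \S\ref{sec:example}, and \S\ref{sec:conc} concludes.

\section{Swarm-based inertial method}\label{sec:method}

Let $\cS$ be the probability simplex in $\mathbb R^N$. Null sets in the state space $\mathbb R^{dN}\times\mathbb R^{dN}\times\cS$ refer to Lebesgue measure. We write
\[
M_i^n=m_i^n+\epsilon,\qquad \Delta_i^n=hv_i^n,\qquad a=hR,\qquad b_i=h^2w_i,
\]
and omit the index $i$ when discussing one agent. After the implicit terms are collected, the schemes of \cite{GW} read as follows.

\begin{alg}[SBI-SIMEX; SBI-IMEX when $\kappa=0$]\label{alg}
Let the leader $\omega_n$ be the smallest index minimizing $F(x_i^n)$, and set
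\begin{equation}\label{eq:scheme}
\left\lbrace
\begin{aligned}
m_i^{n+1}&=(1-h\phi_i(x^n))m_i^n+h\one_{\{i=\omega_n\}}\sum_{j=1}^N\phi_j(x^n)m_j^n,\\
D_i^n\Delta_i^{n+1}&=M_i^n\Delta_i^n-b_i\nabla F(x_i^n),\\
x_i^{n+1}&=x_i^n+\Delta_i^{n+1},
\end{aligned}\right.
\end{equation}
where $D_i^n=\tfrac12(M_i^n+M_i^{n+1})+aM_i^n+\kappa b_i$.
\end{alg}

Throughout, $F\in C^2(\mathbb R^d)$, $F(x)\to\infty$ as $|x|\to\infty$, all eigenvalues of $\nabla^2F$ are at most $L$, and
\begin{equation}\label{eq:step}
0<h<1,\qquad hw_i(L-2\kappa)<2R\epsilon\quad(1\le i\le N).
\end{equation}
The mass update is multiplication by a column-stochastic matrix, so it preserves $\cS$. The next lemma is the energy calculation of \cite{GW} with all terms retained.

\begin{lem}\label{lem:energy}
For any sequence of masses in $[0,1]$, the last two equations of \eqref{eq:scheme} imply that $E^n=\frac12M^n|v^n|^2+wF(x^n)$ satisfies
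\begin{equation}\label{eq:energy}
h^2(E^{n+1}-E^n)\le-\tfrac12M^n|\Delta^{n+1}-\Delta^n|^2-\big(aM^n+\kappa b-\tfrac12bL\big)|\Delta^{n+1}|^2 .
\end{equation}
\end{lem}
\begin{proof}
The inner product of the second equation with $\Delta^{n+1}$ is
\[
\begin{aligned}
&\tfrac12M^{n+1}|\Delta^{n+1}|^2-\tfrac12M^n|\Delta^n|^2+\tfrac12M^n|\Delta^{n+1}-\Delta^n|^2\\
&\qquad+(aM^n+\kappa b)|\Delta^{n+1}|^2=-b(\nabla F(x^n),\Delta^{n+1}).
\end{aligned}
\]
Combine this with $F(x^{n+1})-F(x^n)\le(\nabla F(x^n),\Delta^{n+1})+\frac L2|\Delta^{n+1}|^2$.
\end{proof}

\begin{rmk}
Condition \eqref{eq:step} makes the last coefficient in \eqref{eq:energy} uniformly positive. For $F=\frac L2|x|^2$ there is equality in \eqref{eq:energy}. A non-leading agent with zero mass, placed so that $\Delta^{n+1}=\Delta^n\ne0$, therefore gains energy if $hw_i(L-2\kappa)>2R\epsilon$. Thus the bound $2R/(w_iL)$ in \cite[Theorem 3.2]{GW} needs a factor $\epsilon$ to ensure dissipation, while $\kappa\ge L/2$ already ensures it for SBI-SIMEX.
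\end{rmk}

\begin{lem}\label{lem:null}
The preimage of a null set under one step of Algorithm \ref{alg} is null.
\end{lem}
\begin{proof}
It suffices to fix the leader $\omega$. The step is then a composition of three maps. The first updates $\Delta$ with $(x,m)$ fixed. The second multiplies the coordinates $m_j$, $j\ne\omega$, by $1-h\phi_j(x)>0$. The third updates $x$ with $(\Delta,m)$ fixed. Each map is affine and injective in the variable that it changes, so Fubini's theorem applies.
\end{proof}

\section{Long-time dynamics}\label{sec:dyn}
\subsection{Convergence and nonlinear stability}

A solution of \eqref{eq:flow} means an absolutely continuous solution with $m(t)\in\cS$, where $\alpha(t)$ is any measurable probability vector supported on the minimizers of $i\mapsto F(x_i(t))$. This allows sliding along a tie.

\begin{thm}\label{thm:stab}
Suppose that the critical points of $F$ are isolated. The following statements hold for both \eqref{eq:flow} and Algorithm \ref{alg}.
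\begin{enumerate}
\item[(i)] From every initial state, each $x_i$ converges to a critical point $x_i^\star$ and $v_i\to0$. If $F(x_i^\star)>\min_jF(x_j^\star)$, then $m_i\to0$ exponentially.
\item[(ii)] For any critical points $x_1^\star,\dots,x_N^\star$, the invariant set $\{x^\star\}\times\{0\}\times\cS$ is asymptotically stable if every $x_i^\star$ is a local minimizer, and is unstable otherwise.
\end{enumerate}
\end{thm}
\begin{proof}
(i) For the scheme, Lemma \ref{lem:energy} shows that the orbit is bounded and that $\sum_n|\Delta^n|^2<\infty$. Hence $\nabla F(x^n)\to0$ by \eqref{eq:scheme}. For the flow, put $M=m+\epsilon$, $u=\sqrt M\,v$ and $E=\frac12|u|^2+wF(x)$. Then
\[
\dot u=-Ru-wM^{-1/2}\nabla F(x),\qquad \dot E=-R|u|^2 .
\]
The solution is bounded, and $u$ is Lipschitz and square integrable, so $u\to0$. Integrating the first identity over $[t,t+1]$ gives $\nabla F(x(t))\to0$.

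A bounded set contains finitely many critical points and the velocity tends to zero, so each agent converges. An agent whose limiting value is not the lowest eventually never leads. Its mass then decays exponentially, because $\phi_i$ is bounded away from zero on the orbit.

(ii) If $x_i^\star$ is a local minimizer, choose a closed ball around it in which it is the only critical point and the strict minimizer. While the agent is in this ball, a small value of $E_i-w_iF(x_i^\star)$ forces $|x_i-x_i^\star|+|v_i|$ to be small, uniformly in the mass. By continuity for the flow, and by \eqref{eq:scheme} for the scheme, the agent cannot leave the ball. It converges to $x_i^\star$ by (i).

If $x_i^\star$ is not a local minimizer, start the agent at rest at an arbitrarily close point with a smaller value of $F$. Since the energy does not increase, its limit is a different critical point, and all such points lie at least a fixed distance from $x_i^\star$.
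\end{proof}

Instability does not by itself show that a saddle attracts only a null set, because the masses react to the positions. The remainder of the analysis addresses this point.

\subsection{Orbits near a rest configuration}

From now on $F$ is a Morse function, that is, its Hessian is invertible at every critical point. Fix critical points $x^\star=(x_1^\star,\dots,x_N^\star)$ and put
\[
H_i=\nabla^2F(x_i^\star),\qquad F^\star=\min_iF(x_i^\star),\qquad I=\{i:F(x_i^\star)=F^\star\}.
\]
Let $\Pi^\pm$ be the projections onto the positive and negative spectral subspaces of $H_i$. We use the variables
\[
\xi_i^n=x_i^n-x_i^\star,\qquad \xi_i^{-1}=\xi_i^0-\Delta_i^0,\qquad z_i^n=(\xi_i^n,\xi_i^n-\xi_i^{n-1}),
\]
and the operators
\[
(\cL_i\xi)^n=D_i^n(\xi^{n+1}-\xi^n)-M_i^n(\xi^n-\xi^{n-1})+b_iH_i\xi^n .
\]

For small $\rho>0$, choose $\rho'\in(0,\rho]$ so that $\|\nabla^2F-H_i\|\le\rho$ within distance $\rho'$ of each $x_i^\star$. A \emph{$\rho$-orbit} is an orbit converging to $x^\star$ such that $|z^n|\le\rho'$ and $\sum_{i\notin I}m_i^n\le\rho$ for all $n\ge0$. Every orbit converging to $x^\star$ is a $\rho$-orbit from some time on. Along a $\rho$-orbit all leaders lie in $I$, and
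\begin{equation}\label{eq:resid}
|(\cL_i\xi_i)^n|\le C\rho|z_i^n|,\qquad (\cL_i\xi_i)^n=o(|z_i^n|).
\end{equation}
Here and below, positive constants $c,C$ may depend on $F$, $x^\star$ and the parameters, but not on $\rho$ or on the orbit. We begin with an estimate of Lyapunov--Perron type that is uniform in the masses.

\begin{lem}\label{lem:green}
There is $\Lambda>1$ such that, for any sequence of masses in $[0,1]$ and any bounded sequence $(\xi^n)_{n\ge-1}$,
\begin{equation}\label{eq:green}
|z^n|\le C\Lambda^{-2n}\big(|\xi^{-1}|+|\Pi^+\xi^0|\big)+C\sum_{l\ge0}\Lambda^{-2|n-l|}|(\cL\xi)^l| .
\end{equation}
Boundedness is not needed if $\Pi^-\xi=0$. Along a $\rho$-orbit with $\rho$ small,
\begin{equation}\label{eq:decay}
C^{-(l-n)}|z_i^n|\le|z_i^l|\le C\Lambda^{-(l-n)}|z_i^n|\qquad(l\ge n).
\end{equation}
\end{lem}
\begin{proof}
On the positive subspace use the norms $\|z\|_n^2=M^n|\Delta|^2+b(H\xi,\xi)$, where $z=(\xi,\Delta)$. If $\cL\xi=0$, then Lemma \ref{lem:energy} for the quadratic objective and the identity $bH\xi^n=M^n\Delta^n-D^n\Delta^{n+1}$ give
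\[
\|z^{n+1}\|_{n+1}^2-\|z^n\|_n^2\le-c\big(|\Delta^n|^2+|\Delta^{n+1}|^2\big)\le-c'\|z^n\|_n^2 .
\]
Each step is a uniform contraction, and variation of constants gives \eqref{eq:green}.

In an eigendirection with eigenvalue $-\beta/b<0$,
\[
-(\cL\xi)^n=(D^n+M^n+\beta)\xi^n-D^n\xi^{n+1}-M^n\xi^{n-1}.
\]
A bounded sequence with $\xi^{-1}\ge0$ and $-\cL\xi\ge0$ is nonnegative, as one sees by taking its infimum. If $q=\Lambda^{-2}$ is close to $1$, the sequence $n\mapsto q^{|n-l|}$ satisfies $-\cL q^{|n-l|}\ge\frac\beta2q^{|n-l|}$. Comparison yields
\[
|\xi^n|\le q^{n+1}|\xi^{-1}|+\frac2\beta\sum_{l\ge0}q^{|n-l|}|(\cL\xi)^l| ,
\]
which completes the proof of \eqref{eq:green}.

Along a $\rho$-orbit, set $S=\sup_{l\ge0}\Lambda^{-|l-n|}|z_i^l|$. By \eqref{eq:resid} and \eqref{eq:green}, $S\le C\Lambda^{-n}|z_i^0|+C\rho S$. Absorbing the last term and shifting time gives the upper bound in \eqref{eq:decay}. The lower bound follows by solving \eqref{eq:scheme} for $(x_i^n,\Delta_i^n)$.
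\end{proof}

In a positive eigendirection, one step of $\cL\xi=0$ has determinant $M^n/D^n$ in the coordinates $(\xi,\Delta)$. In the norms just used both singular values are at most one, so the smaller one is at least their product. Hence, on the positive subspace,
\begin{equation}\label{eq:lower}
\frac{\|z^{n+1}\|_{n+1}}{\sqrt{M^{n+1}}}\ge\frac{M^n}{D^n}\,\frac{\|z^n\|_n}{\sqrt{M^n}}\qquad\text{if }(\cL\xi)^n=0 .
\end{equation}

A \emph{fiber} is a set of initial states on which $m^0$, $\xi^{-1}$ and $\Pi^+\xi^0$ are fixed. The fibers are parallel affine spaces, and they have positive dimension if some $x_i^\star$ is not a local minimizer. Call a $\rho$-orbit \emph{flat} if $|\Pi^-z_i^n|\le\rho|z_i^n|$ for all $n\ge0$ and $i\in I$. When comparing two orbits, we mark the second with a tilde and write $\delta$ for differences.

\begin{lem}\label{lem:compare}
Let $\rho$ be small, and let two $\rho$-orbits start in the same fiber and have the same leaders before time $k$. Suppose that $|z^l_{\omega_l}|\le s$ and $|\tilde z^l_{\tilde\omega_l}|\le s$ whenever $\omega_l\ne\tilde\omega_l$. Then
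\[
|\delta z^l|+|\delta m^l|\le C\tau s\,\Lambda^{l-k}\qquad(0\le l\le k),
\]
where $\tau=1$ in general and $\tau=\rho$ if both orbits are flat.
\end{lem}
\begin{proof}
Let $P_l\subset I$ consist of the leaders of the two orbits at those times $j\le l$ for which $\omega_j\ne\tilde\omega_j$. It is empty for $l<k$. By \eqref{eq:decay}, once agent $i$ has entered $P_l$, its state has size at most $Cs$ at all later times in the orbit in which it led on entry.

We first estimate the masses, treating $P_l$ as one agent. Put
\[
\|\delta m\|_P=\sum_{i\notin P}|\delta m_i|+\Big|\sum_{i\in P}\delta m_i\Big|,\qquad e^l=\|\delta m^l\|_{P_{l-1}} .
\]
This seminorm does not increase when $P$ grows. The rates $\phi_i$ are Lipschitz functions of the objective values, and $|\nabla F|\le C\rho$ near the orbits. Therefore
\[
|\phi(x^l)-\phi(\tilde x^l)|\le C\rho|\delta z^l|,\qquad |\phi_i(x^l)-\phi_j(x^l)|\le C\rho(s+|\delta z^l|)\quad(i,j\in P_l).
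\]
Up to these errors we may use one rate vector, constant on $P_l$, in both updates. The two leaders either coincide or both lie in $P_l$. After the masses in $P_l$ are added together, both updates are thus given by the same column-stochastic matrix. It follows that
\begin{equation}\label{eq:lump}
e^0=0,\qquad e^{l+1}\le e^l+C\rho\big(|\delta z^l|+s\one_{\{l\ge k\}}\big).
\end{equation}

Now fix an agent $i$. If it ever enters $P_l$, we may suppose by symmetry that it led in the first orbit on entry. Write
\[
\tilde\cL_i\delta\xi_i=(\tilde\cL_i-\cL_i)\xi_i+(\cL_i\xi_i-\tilde\cL_i\tilde\xi_i).
\]
At time $l$ the second term is at most $C\rho|\delta z^l|$. If $i\notin P_l$, the first is at most $C\rho(e^l+e^{l+1})$. If $i\in P_l$, the first is at most $Cs$ and its projection by $\Pi^-$ is at most $C\tau s$. Hence $\tilde\cL_i\delta\xi_i=f_i+g_i$, where $g_i$ lies in the positive subspace and
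\[
|g_i^l|\le Cs\one_{\{l\ge k\}},\qquad |f_i^l|\le C\rho(|\delta z^l|+e^l+e^{l+1})+C\tau s\one_{\{l\ge k\}} .
\]
Let $\hat\xi_i$ solve $\tilde\cL_i\hat\xi_i=g_i$ with $\hat\xi_i^{-1}=\hat\xi_i^0=0$. Its state $\hat z_i^l$ vanishes for $l\le k$, and is bounded by $Cs$ by Lemma \ref{lem:green}.

The number $S=\sup_{l\ge0}\Lambda^{k-l}|\delta z^l-\hat z^l|$ is finite. We have $|\delta z^l|\le\Lambda^{l-k}(S+Cs)$, so \eqref{eq:lump} gives $e^l\le C\rho\Lambda^{l-k}(S+s)$. Applying \eqref{eq:green} to $\delta\xi_i-\hat\xi_i$, for which the initial term vanishes, gives
\[
S\le C\rho(S+s)+C\tau s .
\]
Thus $S\le C\tau s$. For $l\le k$ we have $\hat z^l=0$ and $e^l=\sum_i|\delta m_i^l|$, and the result follows.
\end{proof}

Taking $s=1$ shows in particular that
\begin{equation}\label{eq:diam}
|\delta z^0|\le C\Lambda^{-n}
\end{equation}
for two $\rho$-orbits that start in one fiber and share their first $n$ leaders.

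An agent can approach its limit in two ways. The proof of this fact uses Poincar\'e's ratio argument for linear recurrences; see \cite[Chapter 8]{Elaydi}.

\begin{lem}\label{lem:types}
Along a $\rho$-orbit, each agent with $z_i^0\ne0$ has one of the following properties.
\begin{enumerate}
\item[(i)] It is \emph{descending}: $\Pi^-z_i^n=o(|z_i^n|)$.
\item[(ii)] It is \emph{climbing}: for large $n$ we have $F(x_i^n)<F(x_i^\star)$, and $y^n=(F(x_i^\star)-F(x_i^n))^{1/2}$ satisfies $y^{n-1}/y^n=1+r^n+o(1)$. Here $c\le r^n\le C$ and, for some $\beta>0$,
\begin{equation}\label{eq:riccati}
M^nr^n=D^n\frac{r^{n+1}}{1+r^{n+1}}+\beta .
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
We may assume that $bH$ has negative eigenvalues. Denote the distinct ones by $-\beta_1>\dots>-\beta_q$, and let $\xi_{(j)}$ be the component of $\xi$ in the $j$th eigenspace.

Iterate \eqref{eq:riccati} with $\beta=\beta_j$ backwards from the value $0$ at a time tending to infinity. By monotonicity the iterates converge to a solution $r_j^n\in[c,C]$, and $r_{j+1}^n\ge r_j^n+c$. A positive sequence with $\psi^{l-1}=(1+r_j^l)\psi^l$ is a bounded solution of $\cL\psi=0$ in the $j$th eigenspace. Apply \eqref{eq:green}, starting at time $n$, to $\xi_{(j)}^l-(\psi^l/\psi^{n-1})\xi_{(j)}^{n-1}$. With \eqref{eq:resid} and \eqref{eq:decay}, this gives
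\begin{equation}\label{eq:ratio}
\xi_{(j)}^{n-1}=(1+r_j^n)\xi_{(j)}^n+o(|z^n|).
\end{equation}

Put $A_j^n=|\xi_{(j)}^n|$ for $j\ge1$, and $A_0^n=\|\Pi^+z^n\|_n/(r_1^n\sqrt{M^n})$. For large $n$ their sum is comparable to $|z^n|$. By \eqref{eq:lower} and \eqref{eq:ratio},
\[
A_0^{n+1}\ge\tau_0^nA_0^n-o(|z^n|),\qquad A_j^{n+1}=\tau_j^nA_j^n+o(|z^n|)\quad(j\ge1),
\]
where
\[
\tau_j^n=\frac1{1+r_j^{n+1}},\qquad \tau_0^n=\frac{M^nr_1^n}{D^nr_1^{n+1}}=\tau_1^n+\frac{\beta_1}{D^nr_1^{n+1}} .
\]
Thus $\tau_j^n\ge(1+c)\tau_{j+1}^n$ for $0\le j<q$. For each such $j$, the fraction $f_n=\sum_{l\le j}A_l^n/\sum_lA_l^n$ satisfies
\[
f_{n+1}\ge\frac{(1+c)f_n}{1+cf_n}-o(1).
\]
The function on the right is increasing and lies above the diagonal on $(0,1)$, so $f_n$ tends to $0$ or to $1$. Consequently one $A_j^n$ dominates all the others. If $j=0$, we obtain (i). Otherwise $(y^n)^2=(\beta_j/(2b)+o(1))(A_j^n)^2$, and \eqref{eq:ratio} gives (ii).
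\end{proof}

\section{Almost-everywhere convergence to local minimizers}\label{sec:ae}

Let $\bK\subset\mathbb R$ be the field generated by $\epsilon$, $\kappa$, the weights $w_i$, the eigenvalues of $\nabla^2F$ at all critical points, and the numbers
\[
\Big(\frac{\epsilon}{|F(x)-F(y)|+\epsilon}\Big)^p,\qquad x,y\text{ critical}.
\]
This field is countable. Call $(h,R)$ \emph{generic} if $h$ and $R$ are algebraically independent over $\bK$. The other pairs lie on countably many algebraic curves and form a null set. In this section $(h,R)$ is generic.

\subsection{Ties in the limit system}

Near $x^\star$, the agents in $I$ have rates close to $\phi^\star=(\epsilon/(\max_jF(x_j^\star)-F^\star+\epsilon))^p\in\bK$. Put $\theta=h\phi^\star\in(0,1)$. Given any word $\omega_0\omega_1\cdots$ in the alphabet $I$, the \emph{limit system} is
\begin{equation}\label{eq:limit}
m_i^{n+1}=(1-\theta)m_i^n+\theta\one_{\{\omega_n=i\}},\qquad \cL_i\xi_i=0,\qquad \Pi^-\xi_i=0\qquad(i\in I).
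\end{equation}
We write $Q_i=\frac12(H_i\xi_i,\xi_i)$.

The masses of a $\rho$-orbit satisfy \eqref{eq:limit} up to $O(\rho)$. Suppose that $|\Pi^-z_i^l|\le\rho|z_i^l|$ for $k\le l\le k+T$. Start \eqref{eq:limit} from $(m_i^k,\Pi^+z_i^k)$, drive it by the actual leaders, and mark its solution with a bar. By \eqref{eq:resid} and induction on $l$,
\begin{equation}\label{eq:approx}
|z_i^l-\bar z_i^l|\le C_T\rho|z_i^k|,\qquad |F(x_i^l)-F^\star-\bar Q_i^l|\le C_T\rho|z_i^k|^2\qquad(k\le l\le k+T).
\end{equation}

Let $J\subset I$ consist of one or two agents with nonzero positive subspaces. Let $X_J$ be the compact space of states $(m_i,z_i)_{i\in J}$ of \eqref{eq:limit}, where $m_i\in[0,1]$ and $(z_i)_{i\in J}\ne0$ is taken up to a common scalar factor. Each word $u$ defines a continuous map $\cT_u:X_J\to X_J$.

Call a subset of $X_J$ \emph{algebraic} if it is the common zero set of polynomials in $(m,z)$ that are homogeneous in $z$. Such sets are closed, and they satisfy the descending chain condition by Hilbert's basis theorem. Their preimages under $\cT_u$ are algebraic, because the denominators $D_i^n$ are positive. The next lemma is a branching version of \cite[Proposition 3.1]{BGT}, from which we take the use of a minimal closed set.

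\begin{lem}\label{lem:recur}
Let $\mathcal A\subset I$ be nonempty and let $\gamma>0$. For infinitely many $T$, let a point $q^0\in X_J$ and a random word $\omega_0\cdots\omega_{T-1}$ be given, and put $q^{n+1}=\cT_{\omega_n}q^n$. Call $n$ \emph{free} if each letter of $\mathcal A$ has probability at least $\gamma$ of being $\omega_n$, conditionally on the preceding letters. Define
\[
\fr(Y)=\limsup_{T}\frac1T\,\mathbb E\,\#\{n<T:\ n\text{ is free and }q^n\in Y\}.
\]
If $Z$ is algebraic and $\fr(Z)>0$, there is a nonempty algebraic set $Y\subset Z$ such that, for each $i\in\mathcal A$, some word $u_i$ beginning with $i$ satisfies $\cT_{u_i}Y\subset Y$.
\end{lem}
\begin{proof}
Choose a minimal algebraic set $Y\subset Z$ with $\fr(Y)>0$. For $i\in\mathcal A$ and $G\ge1$, let $Y_{i,G}$ be the set of points of $Y$ that are not mapped into $Y$ by any word of length at most $G$ beginning with $i$. Two occurrences of the event $\{q^n\in Y_{i,G},\ \omega_n=i\}$ are more than $G$ steps apart. Taking expectations gives $\fr(Y_{i,G})\le1/(\gamma G)$.

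Since $\fr$ is subadditive, $Y\setminus\bigcup_iY_{i,G}$ has positive frequency for large $G$. This set is a finite union of algebraic sets $Y\cap\bigcap_{i\in\mathcal A}\cT_{u_i}^{-1}Y$, with $u_i$ beginning with $i$. One of them has positive frequency, and by minimality it equals $Y$.
\end{proof}

Suppose that a word $U$ of length $T$ maps a nonempty closed set $Y$ into itself. Extend $U$ periodically to $\mathbb Z$. Under iteration of $\cT_U$ the masses converge. By compactness, $Y$ therefore contains a point whose masses are the periodic ones,
\begin{equation}\label{eq:periodic}
M_i^n=\theta\sum_{l\ge0}(1-\theta)^l\sigma_i^{n-1-l},\qquad \sigma_i^n=\epsilon+\one_{\{\omega_n=i\}} .
\end{equation}
These numbers belong to $\bK(h)$. Since $a=hR$ is transcendental over $\bK(h)$, we may treat $a$ as a complex variable in any rational identity with such coefficients.

\begin{lem}\label{lem:zeros}
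\begin{enumerate}
\item[(i)] For the periodic masses \eqref{eq:periodic}, a solution of \eqref{eq:limit} with $\xi_i^0=\xi_i^T=0$ has $z_i^0=0$.
\item[(ii)] For each $\gamma>0$ there is $\eta>0$ with the following property. For every descending agent $i\in I$ of every $\rho$-orbit, the set $\{n:|\xi_i^n|\le\eta|z_i^n|\}$ has upper density at most $\gamma$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) In one eigendirection, take $\xi^0=0$ and $\Delta^0=1$. Then $\xi^T$ is a rational function of $a$ over $\bK(h)$. As $a\to\infty$, we have $\Delta^1=a^{-1}+O(a^{-2})$ and $\Delta^n=O(a^{-2})$ for $2\le n\le T$. Thus the function is not identically zero, and it cannot vanish at the actual value of $a$.

(ii) We claim that, for some $T$, every nonzero solution of \eqref{eq:limit} has at most $\gamma T$ zeros among $\xi_i^0,\dots,\xi_i^{T-1}$, whatever the word. Otherwise, for infinitely many $T$, one fixed letter occurs at more than $\gamma T/N$ of the zeros of some solution. Apply Lemma \ref{lem:recur} to these deterministic words, with $\mathcal A$ consisting of that letter and $Z=\{\xi_i=0\}\subset X_{\{i\}}$. The resulting invariant set contains a point with periodic masses, contrary to (i).

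By compactness there is $\eta>0$ such that, for every nonzero solution, at most $\gamma T$ of these times satisfy $|\xi_i^l|\le2\eta|z_i^l|$. For a descending agent, \eqref{eq:approx} holds on late time intervals with $\rho$ arbitrarily small. Dividing time into intervals of length $T$ proves (ii).
\end{proof}

The following lemma bounds the number of ways in which near ties can be resolved.

\begin{lem}\label{lem:words}
Suppose that every $H_i$, $i\in I$, has a positive eigenvalue. There are $T\ge1$ and $\eta>0$ such that, for each initial state of \eqref{eq:limit} with all $z_i^0\ne0$, at most $\Lambda^{T/3}$ words of length $T$ satisfy
\begin{equation}\label{eq:admissible}
Q_{\omega_l}^l-Q_j^l\le\eta\big(|z_{\omega_l}^0|^2+|z_j^0|^2\big)\qquad(0\le l<T,\ j\in I\setminus\{\omega_l\}).
\end{equation}
\end{lem}
\begin{proof}
We may assume that $|I|\ge2$. Each inequality in \eqref{eq:admissible} depends only on the state of one pair of agents, up to scaling. So \eqref{eq:admissible} makes sense at every point of the compact product $\prod_{i<j}X_{\{i,j\}}$. It suffices to find $T$ for which the bound holds on this product with $\eta=0$. Indeed, if it failed for every $\eta>0$, a convergent subsequence of points with one common set of words would violate it for $\eta=0$. Suppose that no such $T$ exists.

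\emph{Step 1: an invariant set of ties.}
For each $T$, take a point with more than $\Lambda^{T/3}$ admissible words, and choose one of these words uniformly. By the chain rule, the conditional entropies of its letters add up to at least $\frac T3\log\Lambda$. A distribution on $I$ with at most one atom of size $\ge\gamma$ has entropy at most $\frac16\log\Lambda$ when $\gamma$ is small. Hence, on average, a fixed positive fraction of the times have two letters of conditional probability at least $\gamma$. Passing to a subsequence, we may take the same pair $\{i,j\}$ for every $T$.

At such a time both letters are admissible, so $Q_i=Q_j$. Lemma \ref{lem:recur} gives a nonempty closed set $Y\subset\{Q_i=Q_j\}\subset X_{\{i,j\}}$ that is mapped into itself by a word $u$ beginning with $i$ and by a word $u'$ beginning with $j$. Replacing them by $uu'$ and $u'u$, we may assume that they have equal length.

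\emph{Step 2: a common pole.}
Let $U$ be any concatenation of $2\nu$ blocks, each equal to $u$ or $u'$. Let $T=2\nu|u|$ now denote its length. Take a point of $Y$ with the periodic masses \eqref{eq:periodic}. Then $Q_i^{lT}=Q_j^{lT}$ for all $l\ge0$, and this sequence is not identically zero by Lemma \ref{lem:zeros}(i).

Let $\mathbb A_i$ be the matrix of $z_i^0\mapsto z_i^T$ in an eigenbasis of $H_i$, and let $\chi_i$ be the characteristic polynomial of $\mathbb A_i\otimes\mathbb A_i$. By the Cayley--Hamilton theorem, the sequence satisfies the linear recurrences given by both $\chi_i$ and $\chi_j$. These polynomials therefore have a nonconstant monic common factor $\chi$ over $\bK(h)(a)$. At the actual value of $a$, the matrix $\mathbb A_i$ is invertible and contracting, so the roots of $\chi$ have moduli in $(0,1)$.

Now let $a$ vary. The entries of $\mathbb A_i$ have poles only at zeros of the $D_i^n$. As $a\to\infty$, $\mathbb A_i$ tends to the projection $(\xi,\Delta)\mapsto(\xi,0)$. Suppose that no $D_i^n$ has the same zero as any $D_j^{n'}$. Near each point of the Riemann sphere, one of $\mathbb A_i,\mathbb A_j$ is then bounded, and so are the roots of $\chi$. The coefficients of $\chi$ are thus constant. Letting $a\to\infty$ shows that its roots lie in $\{0,1\}$, a contradiction.

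The zero of $D_i^n$ is $a=-1+\theta/2-(\theta\sigma_i^n+2\kappa b_i)/(2M_i^n)$. With $k_i=2\kappa w_i/(\phi^\star)^2\in\bK$, we conclude that for some $n,n'$,
\begin{equation}\label{eq:pole}
(\sigma_i^n+k_i\theta)M_j^{n'}=(\sigma_j^{n'}+k_j\theta)M_i^n .
\end{equation}

\emph{Step 3: too few words satisfy \eqref{eq:pole}.}
Since $t=1-\theta$ is transcendental over $\bK$, \eqref{eq:pole} is an identity of rational functions of $t$. Insert \eqref{eq:periodic}, divide by $\theta$, and compare the coefficients of $t^l$ for $l\ge1$. By periodicity we obtain
\begin{equation}\label{eq:shift}
B_i\sigma_j^{r-1}-k_i\sigma_j^r=B_j\sigma_i^{r+s-1}-k_j\sigma_i^{r+s}\qquad(r\in\mathbb Z).
\end{equation}
Here $s\equiv n-n'\pmod T$ is chosen with $|s|\le T/2$, and $B_i=\sigma_i^n+k_i$ and $B_j=\sigma_j^{n'}+k_j$ are positive. There are at most $4(T+1)$ possible triples $(B_i,B_j,s)$.

Suppose that two different concatenations have the same triple and the same first $\nu+1$ blocks. At their first differing position $P\ge T/2+1$, one has the letter $i$ and the other has $j$. Thus $\delta\sigma_i^P=-\delta\sigma_j^P\ne0$, while both differences vanish at positions $0,\dots,P-1$. Subtract the two relations \eqref{eq:shift}. If $\kappa>0$, choose $r$ with $\max(r,r+s)=P$. This gives $k_j=0$, $k_i=0$ or $k_i+k_j=0$, according as $s>0$, $s<0$ or $s=0$. If $\kappa=0$, choose $\max(r,r+s)=P+1$, which gives $B_j=0$, $B_i=0$ or $B_i+B_j=0$. Each case is impossible.

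Hence $2^{2\nu}\le4(2\nu|u|+1)2^{\nu+1}$, which is false for large $\nu$.
\end{proof}

\subsection{Climbing agents}

The limit system does not describe climbing agents. For these we use a different mechanism. A climbing leader is the agent that lags farthest below $F^\star$, and the mass it receives tends to slow it down. We express this effect through a monotone functional.

\begin{lem}\label{lem:potential}
Let $h\le8R$. For a climbing agent, with $r^n$ as in \eqref{eq:riccati}, there is a bounded sequence $V^n$ such that $V^{n+1}\ge V^n$ if the agent does not lead at time $n$, and
\[
V^{n+1}-\log r^{n+1}\ge V^n-\log r^n+c\,(m^{n+1}-m^n)
\]
if it does.
\end{lem}
\begin{proof}
Let $r_*(M)$ be the constant positive solution of \eqref{eq:riccati} for constant mass $M$. It is determined by
\[
M(r_*-a)=\kappa b+\beta+\beta/r_* .
\]
Thus $r_*>a$, the derivative of $r_*$ is strictly negative on $[\epsilon,1+\epsilon]$, and $M(r_*(M)-a)$ is increasing. Put $\ell^n=\log r_*(M^n)$ and
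\[
V^n=\max\big\{\log r^n-\tfrac12\ell^n,\ \tfrac12\ell^n\big\}.
\]

Consider one step and mark the values at time $n+1$ with a prime. Set
\[
\mu=\frac{M'}M,\qquad s=r_*(M'),\qquad u=\frac{s-a+\frac12}{1+s}\in(0,1),\qquad g=\log\big(1+(\mu-1)u\big).
\]
In \eqref{eq:riccati}, $r$ is an increasing function of $r'$ and $r/r'$ is a decreasing one. Substituting $r'=s$ and using the equation for $s$ gives $r/r'=e^g$. Therefore
\begin{equation}\label{eq:sandwich}
\min\{\log r',\ell'\}+g\le\log r\le\max\{\log r',\ell'\}+g .
\end{equation}
We shall also use
\begin{equation}\label{eq:slack}
2u-\Big(1-\frac as\Big)=\frac{a+s(s-a)}{s(1+s)}\ge c .
\end{equation}

If the agent leads, then $\mu\ge1$. The monotonicity of $M(r_*-a)$ gives
\[
e^{\ell-\ell'}\le1+(\mu-1)(1-a/s),
\]
while $e^{2g}\ge1+2(\mu-1)u$. By \eqref{eq:slack}, $2g-(\ell-\ell')\ge c(M'-M)$. We also have $\ell-\ell'\ge c(M'-M)$. Since $V-\log r=\max\{-\ell/2,\ \ell/2-\log r\}$, the lower bound in \eqref{eq:sandwich} gives the assertion.

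If the agent does not lead, then $\nu=1-\mu\in[0,h]$ and $e^{\ell-\ell'}\ge1-\nu(1-a/s)$. We claim that $2g\le\ell-\ell'$. Since $e^{2g}=(1-\nu u)^2$, it suffices that the quantity in \eqref{eq:slack} be at least $\nu u^2$. With $t=s-a>0$, this is equivalent to
\begin{equation}\label{eq:elementary}
\frac as+a+at+(1-\nu)t(1+t)\ge\frac\nu4 .
\end{equation}
This is clear if $a\ge\nu/4$. Otherwise $1-\nu+a\le1$, and the left side is at least
\[
\frac as+(1-\nu+a)s\ge2\sqrt{a(1-\nu+a)} .
\]
The hypothesis gives $a\ge h^2/8\ge\nu^2/8$, and $1-\nu+\nu^2/8\ge1/8$ on $[0,1]$. This proves \eqref{eq:elementary} and the claim. The upper bound in \eqref{eq:sandwich} now gives $\log r-\ell/2\le V'$. Also $\ell/2\le\ell'/2\le V'$, so $V\le V'$.
\end{proof}

\begin{lem}\label{lem:switch}
Let $h\le8R$. If a $\rho$-orbit has all $z_i^0\ne0$ and some agent in $I$ is climbing, then $\{n:\omega_{n+1}\ne\omega_n\}$ has density zero.
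\end{lem}
\begin{proof}
Let $I_c$ be the set of climbing agents in $I$. The other agents in $I$ are descending, and Taylor's formula gives for them
\begin{equation}\label{eq:height}
F(x_i^n)-F^\star\ge c|\xi_i^n|^2-o(|z_i^n|^2).
\end{equation}
For large $n$ the leader lies below $F^\star$. A descending agent can therefore lead only when $|\xi_i^n|=o(|z_i^n|)$. By Lemma \ref{lem:zeros}(ii), $\omega_n\in I_c$ outside a set of density zero.

Define the bounded sequence
\[
\Phi^n=\sum_{i\in I_c}V_i^n-\log r_{\omega_n}^n ,
\]
omitting the last term when $\omega_n\notin I_c$. Let $G_n=m_{\omega_n}^{n+1}-m_{\omega_n}^n\in[0,1]$ be the mass gained by the leader. If $i=\omega_n$ and $j=\omega_{n+1}$ both lie in $I_c$, then $y_i^n\ge y_j^n$ and $y_i^{n+1}\le y_j^{n+1}$. Hence $r_i^{n+1}\ge r_j^{n+1}-o(1)$, and Lemma \ref{lem:potential} gives
\[
\Phi^{n+1}-\Phi^n\ge cG_n-o(1).
\]
The remaining times have density zero, so summation yields $\sum_{l<n}G_l=o(n)$.

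Let $c_0\in(0,1)$ be a lower bound for all $h\phi_j$ along the orbit. Then $G_n\ge c_0(1-m_{\omega_n}^n)$, and so $m_{\omega_n}^{n+1}\ge c_0$. If $\omega_{n+1}\ne\omega_n$, it follows that $G_{n+1}\ge c_0^2$. This proves the lemma.
\end{proof}

\subsection{The convergence theorem}

\begin{thm}\label{thm:main}
Let $F\in C^2(\mathbb R^d)$ be a coercive Morse function with $\nabla^2F\le L$. Let $N\ge1$, $\epsilon,p,w_1,\dots,w_N>0$ and $\kappa\ge0$. Suppose that
\[
0<h<1,\qquad h\le8R,\qquad hw_i(L-2\kappa)<2R\epsilon\quad(1\le i\le N),
\]
and that $(h,R)$ is generic, as almost every pair is. Then, for almost every initial state $(x^0,v^0,m^0)$, every agent of Algorithm \ref{alg} converges to a local minimizer $x_i^\star$ of $F$. Moreover, there are $C>0$ and $q\in(0,1)$, depending on the orbit, such that
\[
\sum_{i=1}^N\big(|x_i^n-x_i^\star|+|v_i^n|\big)+\sum_{i:\,F(x_i^\star)>\min_jF(x_j^\star)}m_i^n\le Cq^n .
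\]
\end{thm}
\begin{proof}
Every orbit converges to a tuple of critical points by Theorem \ref{thm:stab}, and the rate follows from that theorem and \eqref{eq:decay}. There are countably many such tuples. Fix one, $x^\star$, containing a point that is not a local minimizer. We must show that it attracts only a null set.

By Lemma \ref{lem:null}, we may discard the orbits with $z_i^n=0$ for some $i$ and $n$. By Lemma \ref{lem:types}, for any small $\rho$, each remaining orbit converging to $x^\star$ has a tail of one of two kinds:
\begin{enumerate}
\item[(a)] a $\rho$-orbit in which some agent of $I$ is climbing;
\item[(b)] a flat $\rho$-orbit in which all agents of $I$ are descending.
\end{enumerate}
The initial states of each kind form a Borel set. By Lemma \ref{lem:null} and Fubini's theorem, it suffices to show, for one small $\rho$, that both sets are null in every fiber. Fix a fiber. Its dimension is at least one. By \eqref{eq:diam}, a family of $\rho$-orbits starting in it is null if
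\begin{equation}\label{eq:goal}
\#\{\omega_0\cdots\omega_{n-1}\text{ occurring in the family}\}\le\Lambda^{2n/3}\quad\text{for infinitely many }n .
\end{equation}
We shall use the fact that the number of ways to select at most $\gamma n$ of $n$ times, and to label each by an agent, is at most $e^{\varpi(\gamma)n}$, where $\varpi(\gamma)\to0$ as $\gamma\to0$.

\emph{Case (a).} Fix a small $\gamma>0$. By Lemma \ref{lem:switch}, each orbit has an $n_0$ such that, for all $n\ge n_0$, at most $\gamma n$ changes of leader occur before time $n$. For fixed $n_0$, these orbits satisfy \eqref{eq:goal}. The union over $n_0$ is null.

\emph{Case (b).} Put $\underline z^n=\min_{i\in I}|z_i^n|$. Call a time $n$ \emph{exceptional} if $|z_{\omega_n}^n|>K\underline z^n$, where $K\ge1$ will be fixed below. The leader always satisfies $F(x^n_{\omega_n})-F^\star\le C(\underline z^n)^2$. At exceptional times, \eqref{eq:height} therefore gives
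\[
|\xi_{\omega_n}^n|\le\big(C/K+o(1)\big)|z_{\omega_n}^n| .
\]

We choose the constants in the following order. By \eqref{eq:decay}, there is an integer $A$, independent of $\rho$, such that
\begin{equation}\label{eq:horizon}
|z^l|\le\underline z^k\qquad(k\le n,\ l\ge An)
\end{equation}
for all $n$ that are large in terms of a lower bound for $\underline z^0$. Choose $\gamma$ with $e^{A\varpi(\gamma)}\le\Lambda^{1/3}$. By Lemma \ref{lem:zeros}(ii), choose $K$ so that the exceptional times of every orbit of kind (b) have upper density at most $\gamma/2$. Take $T$ and $\eta$ from Lemma \ref{lem:words}. Finally, take $\rho$ small in terms of $K$, $T$ and $\eta$.

By countable additivity, we may restrict to the orbits that, for a fixed $n_0$, have $\underline z^0\ge1/n_0$ and at most $\gamma n$ exceptional times before each $n\ge n_0$. Let $n$ be a large multiple of $T$. The \emph{record} of an orbit is the list of its exceptional times before $An$, together with the leaders at those times. There are at most $\Lambda^{n/3}$ records.

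Consider two orbits with the same record and the same first $k$ leaders, where $k\le n$. If their leaders differ at time $l$, then either $l\ge An$, or $l$ is exceptional for neither orbit. By \eqref{eq:decay} and \eqref{eq:horizon}, Lemma \ref{lem:compare} applies with $s=CK\max\{\underline z^k,\underline{\tilde z}^k\}$ and $\tau=\rho$. Since $\underline{\tilde z}^k\le\underline z^k+|\delta z^k|$ and $K\rho$ is small, we obtain
\[
|\delta z^k|+|\delta m^k|\le CK\rho\,\underline z^k .
\]
Thus the two states of each agent $i\in I$ are close relative to the size of that agent's own state.

Start the limit system from the state $(m_i^k,\Pi^+z_i^k)_{i\in I}$ of the first orbit, and drive it by the next $T$ leaders of the second. By the last estimate and \eqref{eq:approx}, its values $Q_i$ differ from $F(\tilde x_i^l)-F^\star$ by at most $C_TK\rho|z_i^k|^2$. For small $\rho$, these $T$ leaders therefore satisfy \eqref{eq:admissible}. Keep the first orbit fixed and let the second vary. Lemma \ref{lem:words} shows that a given record and a given word of length $k$ admit at most $\Lambda^{T/3}$ continuations of length $T$.

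Taking $k=0,T,\dots,n-T$, we find at most $\Lambda^{n/3}$ words of length $n$ for each record. This proves \eqref{eq:goal}, and with it the theorem.
\end{proof}

\begin{rmk}
If $\kappa\ge L/2$ and $R\ge1/8$, the inequalities in Theorem \ref{thm:main} hold for every $h\in(0,1)$. Genericity and the condition $h\le8R$ are needed only for ties at the lowest value. If $|I|=1$, a $\rho$-orbit has a constant leader. Then \eqref{eq:diam} shows, under \eqref{eq:step} alone, that a tuple $x^\star$ containing a non-minimizer attracts only a null set.
\end{rmk}

\section{An example with perpetual changes of leader}\label{sec:example}

Infinitely many changes of leader already occur for the simplest objective. Take $d=1$, $N=2$, $F(x)=x^2/2$ and $w_1=w_2=w$, with $w$ small and the other parameters fixed. We show that the masses fail to converge for almost every initial state.

Suppose that agent 1 leads at all times $n\ge n_0$. Then $\phi_2=1$ and $m_2^{n+1}=(1-h)m_2^n$. The later masses are determined by $m^{n_0}$, and $M_1^n\to1+\epsilon$, $M_2^n\to\epsilon$. Each position solves a linear recurrence whose limiting characteristic equation is
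\[
D\zeta^2-(D+M-b)\zeta+M=0,\qquad D=(1+a)M+\kappa b .
\]
For small $b$, the roots are $(1+a)^{-1}+O(b)$ and $\zeta_+(M)=1-b/(aM)+O(b^2)$. In particular, $\zeta_+(\epsilon)<\zeta_+(1+\epsilon)$.

Perron's theorem \cite[Chapter 8]{Elaydi} states that an invertible linear recurrence with convergent coefficients, whose limiting roots have distinct moduli, has a basis of solutions whose successive ratios tend to those roots. Hence $\limsup|x_2^n|^{1/n}\le\zeta_+(\epsilon)$. On the other hand, $|x_1^n|^{1/n}\to\zeta_+(1+\epsilon)$ unless $(x_1^{n_0},v_1^{n_0})$ lies on a line determined by $m^{n_0}$. Since $|x_1^n|\le|x_2^n|$, it must lie on that line. By Lemma \ref{lem:null} this is a null event, and the same holds for agent 2.

Almost every orbit therefore changes leader infinitely often. At each change the outgoing leader holds mass at least $h$, so the next step transfers at least $h^2$. Both agents converge to the minimizer, but the full state does not converge to any equilibrium.

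\section{Conclusion}\label{sec:conc}

For Morse objectives and generic step size and friction, the SBI-IMEX and SBI-SIMEX iterations carry every agent to a local minimizer from almost every initial state, and the mass concentrates geometrically on the agents with the lowest limiting value. This holds even when the agents compete for the lead forever.

The initial masses are among the variables to which ``almost every'' refers, and the optional merging and removal steps of \cite{GW} are not part of the iteration analyzed here. We have not determined whether the exceptional pairs $(h,R)$ or the restriction $h\le8R$ can be removed. For the differential equation \eqref{eq:flow} we have proved convergence and the nonlinear stability criterion, but not avoidance of saddles.

\begin{thebibliography}{99}

\bibitem{BGT} J. P. Bell, D. Ghioca, T. J. Tucker, The dynamical Mordell--Lang problem for Noetherian spaces, Funct. Approx. Comment. Math. 53 (2015) 313--328. Numbering as in arXiv:1401.6659.

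\bibitem{Buzzi} J. Buzzi, Intrinsic ergodicity of affine maps in $[0,1]^d$, Monatsh. Math. 124 (1997) 97--118.

\bibitem{DGLT} Z. Ding, M. Guerra, Q. Li, E. Tadmor, Swarm-based gradient descent meets simulated annealing, SIAM J. Numer. Anal. 62 (2024) 2745--2781.

\bibitem{DGB} R. Dixit, M. G\"urb\"uzbalaban, W. U. Bajwa, Accelerated gradient methods for nonconvex optimization: escape trajectories from strict saddle points and convergence to local minima, arXiv:2307.07030.

\bibitem{Elaydi} S. Elaydi, An Introduction to Difference Equations, 3rd ed., Springer, 2005.

\bibitem{GM} X. Goudou, J. Munier, The gradient and heavy ball with friction dynamical systems: the quasiconvex case, Math. Program. 116 (2009) 173--191.

\bibitem{GW} X. Gu, Q. Wang, Energy-stable swarm-based inertial algorithms for optimization, arXiv:2507.09909.

\bibitem{KR} B. Kruglikov, M. Rypdal, Entropy via multiplicity, arXiv:math/0505019.

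\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, First-order methods almost always avoid strict saddle points, Math. Program. 176 (2019) 311--337.

\bibitem{LTZ} J. Lu, E. Tadmor, A. Zengino\u{g}lu, Swarm-based gradient descent method for non-convex optimization, Commun. Amer. Math. Soc. 4 (2024) 787--822.

\bibitem{MB1} A.-A. Mu\c{s}at, N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too, arXiv:2507.13804.

\bibitem{MB2} A.-A. Mu\c{s}at, N. Boumal, A non-autonomous center-stable set theorem for saddle avoidance in optimization, arXiv:2603.02782.

\bibitem{OW} M. O'Neill, S. J. Wright, Behavior of accelerated gradient methods near critical points of nonconvex functions, Math. Program. 176 (2019) 403--427.

\bibitem{Polyak} B. T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Comput. Math. Math. Phys. 4 (5) (1964) 1--17.

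\bibitem{Sun} T. Sun, D. Li, Z. Quan, H. Jiang, S. Li, Y. Dou, Heavy-ball algorithms always escape saddle points, Proc. IJCAI (2019) 3520--3526.

\bibitem{TZ} E. Tadmor, A. Zengino\u{g}lu, Swarm-based optimization with random descent, Acta Appl. Math. 190 (2024); arXiv:2307.12441.

\end{thebibliography}
\end{document}
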